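# On a telescoping argument for the nonmonotone linesearch in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the convergence theorems of Azmi and Bernreuther for forward-backward splitting with the max-type nonmonotone linesearch in Hilbert spaces. The proofs rest on one elementary observation: a descent inequality involving the maximum of the last $m+1$ values can still be telescoped, at the price of a factor $m+1$. This gives the convergence theorem for nonconvex problems, without the factor exponential in $m$ that appears in the original complexity bound. It also gives weak convergence with rate $o(1/k)$ for convex problems. After a change of scale, it gives strong R-linear convergence under quadratic growth, independently of the other two results.

**Keywords** forward-backward splitting · nonmonotone linesearch · Hilbert space · complexity · quadratic growth

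## 1 Introduction

Let $H$ be a real Hilbert space. The subject of this note is the problem

$$\min_{u\in H}\ \Psi(u):=\mathcal F(u)+\mathcal R(u),\tag{O}$$

with $\mathcal F$ smooth and $\mathcal R$ convex, and its solution by forward-backward splitting,

$$u_{k+1}=\operatorname{Prox}_{\frac1{\alpha_k}\mathcal R}\Big(u_k-\frac1{\alpha_k}\nabla\mathcal F(u_k)\Big).$$

The linesearch of Grippo, Lampariello and Lucidi [11], adapted to (O) in [19], compares $\Psi(u_{k+1})$ with the largest of the last $m+1$ objective values. This suits Barzilai–Borwein step-sizes [3], but the descent inequalities can no longer simply be added up.

There are two established ways around this difficulty. The first starts at an index where the maximum is attained and propagates limits backwards by induction, see [11, 14, 19] and [15, Lemma 3.7]. The second cuts the iterations into blocks and compares successive block maxima. It was used by Dai [9] for smooth problems and by Hager, Phan and Zhang [12] for convex composite problems in $\mathbb R^n$.

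Azmi and Bernreuther [2] took the second route in Hilbert spaces. Their main convergence theorem [2, Theorem 1] treats nonconvex $\mathcal F$. From it they derive weak convergence in the convex case [2, Theorem 3], and from that, R-linear convergence under quadratic growth [2, Theorem 4]. Our numbering and comparisons refer to the arXiv version of [2].

In finite dimensions, convergence of the iterates is also known under the Kurdyka–Łojasiewicz property [13, 15, 17, 18]. These works allow nonconvex $\mathcal R$, but rely on strong accumulation points, which need not exist in $H$. The closest of them to this note is that of Jia and Wang [13]. Their Proposition 5.1 bounds each sufficiently late squared step by a multiple of the decrease of the running maximum over the next $m+1$ iterations. For a globally Lipschitz gradient, this is already a short route to part (i) of Theorem 1 below. The bound in part (ii) and the linear rate require further arguments.

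### Contribution

We prove Theorems 1, 3 and 4 of [2] under their original hypotheses, using a telescoping inequality (Lemma 3) whose proof takes a few lines. No blocks, subsequences of maximizers or backward inductions on limits are needed.

(i) Convergence and the complexity bound in the general case follow from two substitutions in Lemma 3. The bound is smaller than that of [2] by a factor of at least $3^m$.

(ii) In the convex case, one summation replaces the auxiliary estimate [2, Lemma 5] and the nonlinear recursion built on it. The rate improves from $O(1/k)$ to $o(1/k)$.

(iii) Under quadratic growth, a third substitution gives the linear rate. Strong convergence then follows from a geometric series, with no use of weak convergence or quasi-Fejér sequences.

Several ingredients are borrowed. For constant decrements, Lemma 3 is the logarithmic form of a discrete Halanay inequality, cf. [16]. Its nearest relatives in optimization are the block estimate of [9] and the counting of maximal predecessors in [7]. Lemma 1 collects standard facts, cf. [5, Chapter 10]. Bounding each residual by a multiple of the preceding one is an idea of [9] and [2, Lemma 3]. Pairing descent with a subgradient bound follows [1] and, for nonmonotone methods, [17]. Further credits accompany the proofs.

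### Outline of the paper

Section 2 fixes the assumptions and the algorithm. Section 3 treats the general, convex and quadratic growth cases in turn.

### Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $H$, $\partial$ for the convex subdifferential, and $P_S$ for the projection onto a nonempty closed convex set $S$. The memory $m\in\mathbb N_0$, called $m_{\max}$ in [2], is fixed. For a scalar sequence $\{x_j\}_{j\ge -m}$ we put

$$\hat x_k:=\max_{k-m\le j\le k}x_j,\qquad k\ge0.$$

## 2 Problem formulation and algorithm

**Assumption 1.**

- **A1:** $\mathcal R:H\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower semicontinuous.
- **A2:** $\mathcal F:H\to\mathbb R$ is Fréchet differentiable.
- **A3:** $\nabla\mathcal F$ has a Lipschitz constant $L$ on $H$.
- **A4:** $v_k\rightharpoonup v$ implies $\nabla\mathcal F(v_k)\to\nabla\mathcal F(v)$.

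Conditions A1–A3 are in force throughout, while A4 is used only in Theorem 1(iii). The set of stationary points is $S_*:=\{u:-\nabla\mathcal F(u)\in\partial\mathcal R(u)\}$.

We use the following textbook facts [4].

- The descent lemma: $\mathcal F(v)\le\mathcal F(u)+(\nabla\mathcal F(u),v-u)+\frac L2\|v-u\|^2$ for all $u,v\in H$.
- The operator $\partial\mathcal R$ is monotone. If $\xi_k\in\partial\mathcal R(v_k)$, $\xi_k\to\xi$ and $v_k\rightharpoonup v$, then $\xi\in\partial\mathcal R(v)$.
- Lower semicontinuous convex functions are weakly lower semicontinuous.
- A point $p\in S$ equals $P_Su$ if and only if $(u-p,z-p)\le0$ for all $z\in S$.

**Definition 1.** For $\alpha>0$ and $u\in H$, let

$$\mathcal T_\alpha(u):=\operatorname*{argmin}_{v\in H}\Big\{\mathcal R(v)+(\nabla\mathcal F(u),v-u)+\frac\alpha2\|v-u\|^2\Big\},\qquad \mathcal G_\alpha(u):=\alpha\big(u-\mathcal T_\alpha(u)\big).$$

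Thus $\mathcal T_\alpha$ is the forward-backward step. It is characterized by

$$\mathcal G_\alpha(u)-\nabla\mathcal F(u)\in\partial\mathcal R(\mathcal T_\alpha(u)).\tag{1}$$

In particular, $\mathcal G_\alpha(u)=0$ exactly when $u\in S_*$.

**Algorithm 1.** Fix $\delta\in(0,1)$, $\eta>1$, $0<\alpha_{\inf}<\alpha_{\sup}$ and $u_0\in H$. For $k=0,1,\dots$:

1. Stop if $u_k\in S_*$.
2. Pick any $\alpha_{\mathrm{int},k}\in[\alpha_{\inf},\alpha_{\sup}]$, for instance a truncated Barzilai–Borwein value.
3. Let $\alpha_k$ be the first of the numbers $\alpha_{\mathrm{int},k}\eta^i$, $i=0,1,\dots$, for which
$$\Psi(\mathcal T_{\alpha_k}(u_k))+\frac\delta{\alpha_k}\|\mathcal G_{\alpha_k}(u_k)\|^2\le\max_{0\le j\le\min\{k,m\}}\Psi(u_{k-j}).\tag{2}$$
4. Set $u_{k+1}=\mathcal T_{\alpha_k}(u_k)$.

We abbreviate

$$\Psi_k:=\Psi(u_k),\qquad g_k:=\|\mathcal G_{\alpha_k}(u_k)\|=\alpha_k\|u_{k+1}-u_k\|,$$

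$$\overline\alpha:=\max\Big\{\alpha_{\sup},\frac{\eta L}{2(1-\delta)}\Big\},\qquad a:=\frac\delta{\overline\alpha},\qquad b:=1+\frac L{\alpha_{\inf}}.$$

**Remark 1.** If the algorithm stops, we continue the sequence as a constant one with $\alpha_k=\alpha_{\inf}$. This is consistent with Steps 2–4.

If $u_0\in\operatorname{dom}\mathcal R$, we set $u_j:=u_0$ for $-m\le j<0$, so that $\hat\Psi_0=\Psi(u_0)$. If $u_0\notin\operatorname{dom}\mathcal R$, all later iterates still lie in $\operatorname{dom}\mathcal R$. We then discard $u_0$ and lower all indices by $m+1$, which affects none of the asymptotic assertions below. In both cases the right side of (2) equals $\hat\Psi_k$ and is finite for all $k\ge0$.

## 3 Convergence and complexity analysis

### 3.1 General case

The first two lemmas concern a single step.

**Lemma 1.** *Let $u\in H$, $\alpha>0$, $T=\mathcal T_\alpha(u)$ and $G=\mathcal G_\alpha(u)$.*

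*(i) For every $z\in H$,*
$$\Psi(T)\le\mathcal F(u)+(\nabla\mathcal F(u),z-u)+\mathcal R(z)+(G,T-z)+\frac L2\|T-u\|^2.$$

*(ii) If $p-\nabla\mathcal F(u)\in\partial\mathcal R(u-tp)$ for some $t\in[0,1/\alpha]$, then $\|G\|\le\|p\|$.*

*Proof.* (i) By (1), $\mathcal R(T)\le\mathcal R(z)+(G-\nabla\mathcal F(u),T-z)$. Add the descent lemma with $v=T$.

(ii) By (1) and the monotonicity of $\partial\mathcal R$,
$$0\ge(G-p,\,G-\alpha tp)\ge(\|G\|-\|p\|)(\|G\|-\alpha t\|p\|).$$
If $\|G\|>\|p\|$, both factors would be positive. ∎

**Lemma 2.** *Step 3 terminates with $\alpha_{\inf}\le\alpha_k\le\overline\alpha$. For every $k\ge0$ there is $w_{k+1}\in\nabla\mathcal F(u_{k+1})+\partial\mathcal R(u_{k+1})$ such that*

$$\Psi_{k+1}+a g_k^2\le\hat\Psi_k,\tag{3}$$

$$g_{k+1}\le\|w_{k+1}\|\le b\,g_k.\tag{4}$$

*Moreover, $\|\mathcal G_{\alpha_{\inf}}(u_k)\|\le g_k$.*

*Proof.* Lemma 1(i) with $z=u$ reads $\Psi(T)\le\Psi(u)-\frac1\alpha\big(1-\frac L{2\alpha}\big)\|G\|^2$. Hence every trial value $\alpha\ge L/(2(1-\delta))$ is accepted. This gives $\alpha_k\le\overline\alpha$, and (3) follows from (2).

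Put $w_{k+1}:=\mathcal G_{\alpha_k}(u_k)+\nabla\mathcal F(u_{k+1})-\nabla\mathcal F(u_k)$. The inclusion is (1), and A3 gives $\|w_{k+1}\|\le bg_k$. Lemma 1(ii) at $u_{k+1}$, with $p=w_{k+1}$ and $t=0$, gives $g_{k+1}\le\|w_{k+1}\|$. The last assertion is Lemma 1(ii) at $u_k$, with $\alpha=\alpha_{\inf}$, $p=\mathcal G_{\alpha_k}(u_k)$ and $t=1/\alpha_k$. ∎

The next lemma handles the nonmonotonicity. For $m=0$ it is the usual telescoping sum.

**Lemma 3 (Telescoping with memory).** *Let $n\ge0$, and let $x_j\in[-\infty,\infty)$ and $c_j\in[0,\infty)$ for $j\ge-m$. If $x_{k+1}+\hat c_k\le\hat x_k$ for $0\le k<n$, then*

$$x_n+\frac1{m+1}\sum_{j=0}^{n-1}c_j\le\hat x_0.$$

*Proof.* Put $y_k:=x_k+\frac1{m+1}\sum_{0\le i<k}c_i$, the sum being empty for $k\le0$. Given $0\le k<n$, choose $j\in\{k-m,\dots,k\}$ with $x_j=\hat x_k$. The sums in $y_{k+1}$ and $y_j$ differ by at most $m+1$ terms, each at most $\hat c_k$. The hypothesis therefore gives $y_{k+1}\le y_j$. By induction, $y_n\le\hat y_0=\hat x_0$. ∎

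We can now prove the main theorem.

**Theorem 1.** *Let A1–A3 hold and let $\inf\Psi>-\infty$. Then Algorithm 1 has the following properties.*

*(i) We have $\sum_k g_k^2<\infty$. In particular, the algorithm stops at a stationary point or $\|\mathcal G_{\alpha_k}(u_k)\|\to0$.*

*(ii) If $u_0\in\operatorname{dom}\mathcal R$, then for every $n\ge1$,*
$$\min_{0\le i<n}\|\mathcal G_{\alpha_{\inf}}(u_i)\|\le\min_{0\le i<n}g_i\le\sqrt{\frac{\overline\alpha\,(m+1)\big(\Psi(u_0)-\Psi(u_n)\big)}{n\delta}}.\tag{5}$$

*(iii) Under A4, all weak sequential accumulation points of $\{u_k\}_k$ lie in $S_*$.*

*Proof.* By (3), Lemma 3 applies to $x_j=\Psi_j$ whenever $\hat c_k\le ag_k^2$ for $0\le k<n$.

(i) Take $c_j:=ab^{-2m}g_{j+m}^2$. For $k-m\le j\le k$, (4) gives $g_{j+m}\le b^mg_k$, so $\hat c_k\le ag_k^2$. Since $n$ is arbitrary, $\sum_{j\ge0}c_j\le(m+1)(\hat\Psi_0-\inf\Psi)<\infty$.

(ii) Take the constant sequence $c_j:=a\min_{0\le i<n}g_i^2$. Lemma 3 gives the second inequality in (5), and Lemma 2 gives the first.

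(iii) Let $u_k\rightharpoonup u^*$ along a subsequence. By (i) and A4, along the same subsequence,
$$u_{k+1}\rightharpoonup u^*\qquad\text{and}\qquad\partial\mathcal R(u_{k+1})\ni\mathcal G_{\alpha_k}(u_k)-\nabla\mathcal F(u_k)\to-\nabla\mathcal F(u^*).$$
Hence $-\nabla\mathcal F(u^*)\in\partial\mathcal R(u^*)$. ∎

**Remark 2.** Theorem 1 contains [2, Theorem 1]. There the minimum runs over $0\le i\le n$, and the right side of (5) carries the extra factor $C_G^m$ with $C_G=(3\overline\alpha+L)/\alpha_{\inf}>3$. For $u_0\notin\operatorname{dom}\mathcal R$ that bound is infinite, so the restriction in (ii) loses nothing.

The evaluation complexity is also linear in $m+1$, whereas the bounds of [2, Theorem 2] contain $C_G^{2m}$.

**Corollary 1 (Worst-case complexity).** *In the setting of Theorem 1(ii), let $\varepsilon>0$. The first index $k$ with $g_k\le\varepsilon$ satisfies*
$$k\le\frac{\overline\alpha\,(m+1)(\Psi(u_0)-\inf\Psi)}{\delta\varepsilon^2}.$$
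*Each iteration tests at most $1+\log_\eta(\overline\alpha/\alpha_{\inf})$ step-sizes.*

*Proof.* For $k\ge1$, use (5) with $n=k$. The number of trials is bounded because they start at or above $\alpha_{\inf}$, grow by the factor $\eta$, and end at or below $\overline\alpha$. ∎

### 3.2 Convex case

**Assumption 2.** A1–A3 hold, $\mathcal F$ is convex, and $S_*\ne\emptyset$.

Now $\partial\Psi=\nabla\mathcal F+\partial\mathcal R$, and $S_*$ is the closed convex set of minimizers of $\Psi$. We write $\Psi^*:=\min\Psi$ and $\mathcal E_k:=\Psi_k-\Psi^*$. The following result contains [2, Theorem 3].

**Theorem 2.** *Under Assumption 2, Algorithm 1 has the following properties.*

*(i) All weak sequential accumulation points of $\{u_k\}_k$ lie in $S_*$.*

*(ii) There is $u^*\in S_*$ with $u_k\rightharpoonup u^*$ and $P_{S_*}u_k\to u^*$.*

*(iii) We have $k\,\mathcal E_k\to0$. In particular, $\Psi(u_k)-\Psi^*\le1/(1+k)$ for all large $k$.*

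*Proof.* For $z\in S_*$, Lemma 1(i) and the convexity of $\mathcal F$ give
$$\mathcal E_{k+1}\le\alpha_k(u_k-u_{k+1},u_{k+1}-z)+\frac L2\|u_{k+1}-u_k\|^2.$$
Twice the scalar product is at most $\|u_k-z\|^2-\|u_{k+1}-z\|^2$. Hence
$$\|u_{k+1}-z\|^2+\frac2{\overline\alpha}\mathcal E_{k+1}\le\|u_k-z\|^2+\epsilon_k,\qquad\epsilon_k:=\frac{Lg_k^2}{\alpha_{\inf}^3}.\tag{6}$$
By Theorem 1(i), $\sum_k\epsilon_k<\infty$. Summing (6) shows that $\{u_k\}_k$ is bounded and that $\sum_k\mathcal E_k<\infty$.

(i) This follows from $\mathcal E_k\to0$ and the weak lower semicontinuity of $\Psi$.

(ii) We use the standard quasi-Fejér argument, cf. [8]. Let $p_k:=P_{S_*}u_k$ and $d_k:=\|u_k-p_k\|$. For $n\ge k$, the projection inequality and (6) with $z=p_k$ give
$$d_n^2+\|p_n-p_k\|^2\le\|u_n-p_k\|^2\le d_k^2+\sum_{j\ge k}\epsilon_j.$$
Thus $\limsup d_n\le\liminf d_k$, so the bounded sequence $\{d_k\}_k$ converges. The same inequality then shows that $\{p_k\}_k$ is a Cauchy sequence. Let $u^*\in S_*$ be its limit.

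If $v$ is a weak sequential accumulation point of $\{u_k\}_k$, then $v\in S_*$ by (i), so $(u_k-p_k,v-p_k)\le0$. Passing to the limit along the corresponding subsequence gives $\|v-u^*\|^2\le0$. Since $\{u_k\}_k$ is bounded, $u_k\rightharpoonup u^*$.

(iii) The sequence $\hat{\mathcal E}_k\le\mathcal E_{k-m}+\dots+\mathcal E_k$ is summable, and it is nonincreasing by (3). By the classical argument for such sequences, used for splitting methods in [10],
$$k\,\mathcal E_k\le k\,\hat{\mathcal E}_k\le2\sum_{j\ge k/2}\hat{\mathcal E}_j\to0.\qquad∎$$

### 3.3 Convergence under quadratic growth conditions

This subsection uses neither Theorem 1 nor Theorem 2. As in [2, Theorem 4], growth is required only on a sublevel set: for some $\gamma,\omega>0$,

$$\Psi(u)-\Psi^*\ge\gamma\operatorname{dist}^2(u,S_*)\qquad\text{whenever }\Psi(u)<\Psi^*+\omega.\tag{7}$$

For convex functions, quadratic growth implies a Łojasiewicz inequality [6]. We prove the form we need, which also holds outside the sublevel set.

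**Lemma 4.** *Under Assumption 2 and (7), every $w\in\partial\Psi(u)$ satisfies $\|w\|^2\ge\gamma\min\{\Psi(u)-\Psi^*,\omega\}$.*

*Proof.* We may assume $E:=\Psi(u)-\Psi^*>0$. Let $p:=P_{S_*}u$ and $d:=\|u-p\|$. The subgradient inequality gives $E\le\|w\|d$.

Take $t\in(0,1]$ with $tE<\omega$. The point $v:=p+t(u-p)$ has projection $p$, and $\Psi(v)-\Psi^*\le tE$ by convexity. So (7) gives $\gamma t^2d^2\le tE$, and
$$\gamma tE^2\le\gamma td^2\|w\|^2\le E\|w\|^2.$$
Divide by $E$ and let $tE$ increase to $\min\{E,\omega\}$. ∎

**Theorem 3.** *Let Assumption 2 and (7) hold, and put*
$$\kappa:=\frac{a\gamma}{b^2},\qquad\theta:=(1+\kappa)^{-1/(m+1)},\qquad C:=\hat{\mathcal E}_0\exp(\hat{\mathcal E}_0/\omega).$$
*Then $\{u_k\}_k$ converges strongly to some $u^*\in S_*$, and for all $k\ge0$,*

$$\Psi(u_k)-\Psi^*\le C\theta^k,\tag{8}$$

$$\operatorname{dist}^2(u_k,S_*)\le\|u_k-u^*\|^2\le\frac{C\,\theta^{k-m}}{\delta\alpha_{\inf}(1-\sqrt\theta)^2}.\tag{9}$$

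*Proof.* By (3), (4) and Lemma 4 applied to $w_{k+1}\in\partial\Psi(u_{k+1})$,
$$\mathcal E_{k+1}+\kappa\min\{\mathcal E_{k+1},\omega\}\le\hat{\mathcal E}_k.$$
The increasing function $h(t):=\log t+t/\omega$, with $h(0):=-\infty$, satisfies
$$h\big(t+\kappa\min\{t,\omega\}\big)\ge h(t)+\log(1+\kappa).$$
Indeed, its first term gains $\log(1+\kappa)$ when $0<t\le\omega$, and its second term gains $\kappa\ge\log(1+\kappa)$ when $t>\omega$.

Since $h$ commutes with maxima, Lemma 3 applies to $x_j=h(\mathcal E_j)$ and $c_j=\log(1+\kappa)$. It gives
$$\log\mathcal E_k\le h(\mathcal E_k)\le h(\hat{\mathcal E}_0)+k\log\theta,$$
which is (8). The bound (8) is trivially true for $-m\le k<0$ as well. Hence (2) and $\mathcal E_{k+1}\ge0$ give
$$\delta\alpha_{\inf}\|u_{k+1}-u_k\|^2\le\hat{\mathcal E}_k\le C\theta^{k-m}.$$
Taking square roots and summing the geometric series shows that $\{u_k\}_k$ converges to a point $u^*$ and proves the second inequality in (9). By (8) and lower semicontinuity, $u^*\in S_*$, which gives the first. ∎

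**Remark 3.** Theorem 4 of [2] asserts bounds $C_c\sigma^k$, $C_d\sigma^k$ and $C_p\sigma^k$ for the three errors in (8)–(9) from some index $\bar k$ on, with $C_c,C_d,C_p,\sigma$ independent of $u_0$ and $u^*$. Since $\theta$ depends on neither, this follows with $\sigma=\sqrt\theta$ and $C_c=C_d=C_p=1$. The constant $C$ and the index shift of Remark 1 affect only $\bar k$.

## Conclusion

Lemma 3 reduces the analysis of the max-type linesearch to the summation familiar from monotone methods. Three choices of its data give square-summable residuals, a complexity bound linear in the memory, and R-linear convergence under quadratic growth. The convex case follows from the first of these by one further summation.
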